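# Position-aware string kernels with weighted shifts: a direct proof of Shin's condition for positive semidefiniteness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A string kernel with a weighted shift compares characters at equal positions and at positions a fixed distance apart. Shin showed that, apart from marginal cases, the signs of certain recursively defined numbers decide whether such a kernel is positive semidefinite for every positive semidefinite character kernel. His proof combines a theorem on polynomial kernels, a block decomposition and Sylvester's criterion. We give a short, self-contained proof that uses none of the three. Sufficiency is one identity, which completes the square in the kernel itself, and the converse is the determinant of one explicit Gram matrix. The same identity settles the marginal cases when no positional weight is zero.

## 1 Introduction

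In sequence analysis, a pattern is often informative when it occurs near a given position, though not exactly at it. The codon-improved kernel ([1]) and the weighted-degree kernel with shifts ([2]) therefore reward matches between shifted positions. The weights of these matches need care, because a bad choice destroys positive semidefiniteness.

Recall that a symmetric real function $k$ is *positive semidefinite* when

$$\sum_{m,n=1}^{N} c_m c_n\, k(z^m,z^n)\ \ge\ 0 \tag{1}$$

for all points $z^1,\dots,z^N$ and all real $c_1,\dots,c_N$. The points may repeat, since the coefficients of equal points can be merged. Equivalently, no Gram matrix $[k(z^m,z^n)]$ has a negative eigenvalue.

Shin ([3], Theorem 1) gave a condition on the weights that is sufficient and almost necessary. The present paper derives his theorem directly from this definition. Section 2 reviews the earlier arguments, Section 3 states the results, and Sections 4 and 5 prove them. The proofs use no result from the references.

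## 2 A survey of earlier arguments

Throughout, strings have length $L$ over an alphabet $\mathcal A$, and positions range over $\{1,\dots,L\}$. We fix a shift $s\ge1$, real positional weights $w_1,\dots,w_L$ and a real shift weight $\bar w_s$. For a kernel $k$ on $\mathcal A$, we abbreviate

$$k_{i,j}(x,y)=k(x_i,y_j),\qquad v_i=\bar w_s w_i .$$

The kernel under study is

$$K=\sum_{i} w_i\,k_{i,i}+\sum_{i\le L-s} v_i\,(k_{i+s,i}+k_{i,i+s}). \tag{2}$$

This is Eq. (2) of [3], where terms that run past the end of the strings are likewise omitted.

### 2.1 Arguments through the coefficient matrix

Write $K=\sum_{i,j}C_{i,j}k_{i,j}$. The proof in [3] has four steps.

1. By a theorem of Shin and Kuboyama ([4]), $K$ is positive semidefinite for every positive semidefinite $k$ exactly when the matrix $C$ is positive semidefinite.
2. A permutation turns $C$ into a direct sum of tridiagonal blocks.
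3. Sylvester's criterion reduces the positive definiteness of each block to the signs of its leading minors.
4. Laplace expansion gives a recurrence for these minors.

The shortest published argument we know for the passage from $C$ to $K$ in Step 1 is that of Baisero, Pokorny and Ek ([5], Lemma 3.1). It relies on the product theorem for positive semidefinite kernels and on a lemma of Haussler ([6]). It leaves the other direction of Step 1, and Steps 2–4, still to be done.

### 2.2 Arguments by completing the square

Rätsch, Sonnenburg and Schölkopf ([2]; see the account in [3], Section 2.3) use the positive semidefiniteness of sums of the form $k_{i,i}+k_{i+s,i}+k_{i,i+s}+k_{i+s,i+s}$. For constant positive $w_i$, this gives the sufficient condition $0\le\bar w_s\le\frac12$.

For scalar quadratic forms, completing squares with ratios of consecutive minors as coefficients is the classical reduction of Lagrange and Jacobi, or the $LDL^{\mathsf T}$ factorization. Its tridiagonal case underlies the chain sequences of Wall and Wetzel ([7]; see also [8]).

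## 3 Our contributions

Every position is uniquely of the form $i=s(b-1)+a$ with $1\le a\le s$ and $b\ge1$. Shin attaches to it the number $\gamma_b^{(a)}$ given by

$$\gamma_0^{(a)}=1,\qquad \gamma_1^{(a)}=w_a,\qquad \gamma_b^{(a)}=w_i\,\gamma_{b-1}^{(a)}-v_{i-s}^2\,\gamma_{b-2}^{(a)}\quad(b\ge2). \tag{3}$$

**Theorem 1 (Shin [3]).**

(i) *If all $\gamma_b^{(a)}$ are positive, then $K$ is positive semidefinite for every positive semidefinite kernel $k$ on $\mathcal A$.*

(ii) *If some $\gamma_b^{(a)}$ is negative, then every alphabet with at least two characters carries a positive semidefinite $k$ for which $K$ is not positive semidefinite.*

The requirement of two characters is tacit in [3], and it cannot be dropped. For $L=2$, $s=1$, $w_1=w_2=1$ and $\bar w_1=2$, we have $\gamma_2^{(1)}=-3$. Yet over a one-character alphabet $\{p\}$, the only value of $K$ is $6k(p,p)\ge0$.

Our main contribution is the proof in Section 4, which joins the two ideas of Section 2.2. We give the square of [2] a separate parameter at each position. After one division, recurrence (3) then says precisely that these squares add up to $K$. Each square involves only two positions, so its positivity is an instance of (1), and no theorem is needed to pass from matrices to kernels. Part (i) thus uses no matrix, determinant or feature space. Of the four steps in Section 2.1, only the last remains, and only in part (ii).

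The proof also decides the cases that Theorem 1 leaves open, provided that no positional weight vanishes.

**Corollary 1.** *Suppose that $|\mathcal A|\ge2$ and that all $w_i$ are nonzero. Then $K$ is positive semidefinite for every positive semidefinite $k$ if and only if all $\gamma_b^{(a)}$ are non-negative.*

## 4 Proof of Theorem 1

**(i)** For $i=s(b-1)+a$, put $d_i=\gamma_b^{(a)}/\gamma_{b-1}^{(a)}>0$. For $i\le L-s$, put $t_i=v_i/d_i$. Dividing (3) by $\gamma_{b-1}^{(a)}$ gives

$$w_i=d_i\quad(i\le s),\qquad w_i=d_i+\frac{v_{i-s}^2}{d_{i-s}}=d_i+d_{i-s}t_{i-s}^2\quad(i>s).$$

Together with $v_i=d_it_i$, this shows that each $k_{i,j}$ has the same coefficient on both sides of

$$K=\sum_{i\le L-s} d_i\Big[k_{i,i}+t_i\,(k_{i+s,i}+k_{i,i+s})+t_i^2\,k_{i+s,i+s}\Big]+\sum_{i>L-s}d_i\,k_{i,i}. \tag{4}$$

Take strings $x^1,\dots,x^N$ with real coefficients $c_1,\dots,c_N$. The quadratic form of the $i$-th bracket is the sum (1) for $k$ on the $2N$ characters

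$$x^1_i,\dots,x^N_i,\ x^1_{i+s},\dots,x^N_{i+s}\qquad\text{with coefficients}\qquad c_1,\dots,c_N,\ t_ic_1,\dots,t_ic_N .$$

The quadratic form of $k_{i,i}$ is the same sum restricted to the first $N$ characters. Both are non-negative, so (4) shows that $K$ is positive semidefinite.

**(ii)** Name two distinct characters $\mathtt 0$ and $\mathtt 1$. Let $k(p,q)=1$ if $p=q=\mathtt 1$, and $k(p,q)=0$ otherwise. This kernel is positive semidefinite, because the sum in (1) equals $\big(\sum_{m:\,z^m=\mathtt 1}c_m\big)^2$.

Let $e^i$ be the string with $\mathtt 1$ at position $i$ and $\mathtt 0$ elsewhere. Then $K(e^i,e^j)$ is the coefficient of $k_{i,j}$ in (2). Hence, for $i=s(b-1)+a$, the strings $e^a,e^{a+s},\dots,e^i$ have the tridiagonal Gram matrix

$$G_b=\begin{bmatrix} w_a & v_a & & \\ v_a & w_{a+s} & \ddots & \\ & \ddots & \ddots & v_{i-s}\\ & & v_{i-s} & w_i\end{bmatrix}.$$

We have $\det G_1=w_a$. With $\det G_0=1$, expansion along the last row gives

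$$\det G_b=w_i\det G_{b-1}-v_{i-s}^2\det G_{b-2}\qquad(b\ge2),$$

as in [3]. This is recurrence (3), so $\det G_b=\gamma_b^{(a)}$. If this number is negative, then $G_b$ has a negative eigenvalue, and $K$ is not positive semidefinite. □

## 5 Proof of Corollary 1

Necessity is Theorem 1 (ii). For sufficiency, assume that all $\gamma_b^{(a)}$ are non-negative. We show that they can vanish only at positions $i>L-s$.

Fix $a$, suppose that $b$ is the least index with $\gamma_b^{(a)}=0$, and let $i=s(b-1)+a$. Then $\bar w_s\ne0$, since otherwise $\gamma_b^{(a)}$ would be a product of nonzero positional weights. Thus $v_i\neq0$. If $i\le L-s$, then (3) gives

$$\gamma_{b+1}^{(a)}=-v_i^2\,\gamma_{b-1}^{(a)}<0,$$

contrary to the assumption.

Consequently, all the numbers $d_i$ and $t_i$ of Section 4 are defined, with $d_i>0$ for $i\le L-s$ and $d_i\ge0$ for $i>L-s$. Identity (4) and the argument following it apply unchanged. □

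The hypothesis on the $w_i$ cannot be omitted. For $L=3$, $s=1$, $(w_1,w_2,w_3)=(0,1,1)$ and $\bar w_1=2$, we have $\gamma_1^{(1)}=\gamma_2^{(1)}=\gamma_3^{(1)}=0$. However, with the kernel $k$ from the proof of (ii), the Gram matrix of $e^2,e^3$ has determinant $-3$.
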